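# Absolute regularity for sections of spatial ARMA processes with possibly discrete innovations

Claude

*Autonomous unpublished manuscript*

A stationary ARMA process on $\mathbb Z^N$ is observed on finitely many translates of a coordinate sublattice of codimension at least two. Under two algebraic conditions on the autoregressive polynomial, both met by the usual nearest-neighbour models, the observations are shown to be absolutely regular at a stretched exponential rate. The innovations are i.i.d. with a moment of some positive order, and need not have a density. In particular, the series recorded at finitely many stations of a nearest-neighbour space–time autoregression in the plane is mixing, between its entire past and its entire future, even for two-valued noise. For pure autoregressions with non-degenerate noise, any finite block of the sublattice also has a conditional density given all the rest of it. Both conclusions can fail in codimension one. The main tool is a dimension-free approximation of random series by Gaussian mixtures, in total variation.

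*Keywords:* absolute regularity; conditional density; discrete innovations; space–time autoregression; spatial process

## 1. Introduction

Much of the nonparametric theory for dependent data rests on a mixing assumption. For linear processes, the standard ways of checking it require the innovations to have a density; see Gorodetskii (1977), Pham and Tran (1985), Mokkadem (1988) and, for random fields, Doukhan (1994). The recent criterion of Heinrichs (2026) also imposes regularity on the innovations. The usual justification is the example of Andrews (1984), a first-order autoregression with two-valued noise whose past can be read off from its remote future.

These difficulties led Hallin, Lu and Tran (2001) to study kernel density estimation for spatial linear processes without mixing. El Machkouri (2014) and Wang and Woodroofe (2014) continued along that route, on which each statistic needs its own argument. The purpose of this paper is to show that, for a natural class of spatial data, mixing holds without any smoothness of the noise.

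Write the sites of $\mathbb Z^N$ as $s=(t,x)\in\mathbb Z^p\times\mathbb Z^d$, with $p\ge1$. Let $\phi$ and $\theta$ be real Laurent polynomials in $z=(z_1,\dots,z_p)$ and $w=(w_1,\dots,w_d)$. If $\phi$ has no zero on the unit torus, the expansion $\theta/\phi=\sum\psi_{t,x}z^tw^x$ on that torus has exponentially decreasing coefficients. The ARMA process driven by the i.i.d. variables $Z_s$ is

$$X_s:=\sum_{s'\in\mathbb Z^N}\psi_{s'}Z_{s-s'};\tag{1.1}$$

see Whittle (1954), Tjøstheim (1978) and Drapatz (2016). Given a finite set $S\subset\mathbb Z^d$, we observe the *section of codimension $d$*

$$Y_t:=(X_{t,x})_{x\in S},\qquad t\in\mathbb Z^p .$$

When $p=1$ and $d=2$, this is the record of a network of stations in a planar space–time model (Pfeifer and Deutsch 1980), or of some parallel boreholes in a solid.

Let $\mathscr L$ denote a law and $\|\cdot\|$ the total variation norm. For non-empty, possibly infinite sets $T,T'\subset\mathbb Z^p$, the coefficient of absolute regularity is

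$$\beta(T,T'):=\tfrac12\|\mathscr L(Y_T,Y_{T'})-\mathscr L(Y_T)\otimes\mathscr L(Y_{T'})\|.$$

Lattice points are measured in the maximum norm and other vectors in the Euclidean norm. Symmetric matrices are ordered as quadratic forms. The letters $c$ and $C$ stand for positive constants that may change from line to line.

For $d\ge2$, under Assumptions 1–3 below, Theorem 2.1 bounds $\beta(T,T')$ for all $T$ and $T'$. When $p=1$, it says that $Y$ is an absolutely regular time series. For every $p$, it verifies the mixing condition used by Tran (1990) for density estimation on random fields. Proposition 2.1 shows that Andrews' phenomenon survives when $d=1$, so that codimension two is the threshold.

The closest earlier work concerns finitely many coordinates. Jessen and Wintner (1935) noticed that a double series of random signs can have a smooth law. Chulaevsky (2016) developed this effect for random potentials whose non-negative coefficients obey lower bounds. Regularity of finite-dimensional laws does not, however, control an infinite past and an infinite future. For that we prove an approximation theorem whose error does not depend on the number of coordinates (Proposition 3.1).

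Several ingredients are borrowed. Terms are replaced one at a time, as in Lindeberg's method. Sums of rank-one matrices are controlled through their leverages, as in Spielman and Srivastava (2011). Gaussian laws are compared in the manner of Ibragimov and Rozanov (1978). Recurrences with polynomial coefficients are obtained by elimination, as in the theory of holonomic sequences (Zeilberger 1990).

Section 2 contains the assumptions and the results. Section 3 describes the technique that extracts a Gaussian component from discrete noise. The theorems are proved in Section 4, and several auxiliary proofs are left to the Appendix.

## 2. Assumptions and main results

Let $\mathcal R$ be the ring of complex Laurent polynomials in $(z,w)$. The *transversal support* of $h=\sum_xh_x(z)w^x\in\mathcal R$ is $\{x:h_x\ne0\}$.

***Assumption* 1.** *The $Z_s$ are i.i.d. and non-degenerate, with $\mathrm E|Z_s|^\delta<\infty$ for some $0<\delta\le1$. The polynomial $\phi$ has no zero on the unit torus.*

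***Assumption* 2.** *The polynomial $\phi$ is not a monomial, and none of its irreducible factors in $\mathcal R$ has its transversal support contained in a straight line. In particular, $d\ge2$.*

***Assumption* 3.** *For each vertex $x$ of the convex hull of the transversal support of $\phi$, the coefficient $\phi_x(z)$ has no zero on the unit torus. If $p\ge2$, at least one of these coefficients is a monomial.*

Two examples are the nearest-neighbour model

$$X_s=\sum_{k=1}^N(\alpha_kX_{s-e_k}+\gamma_kX_{s+e_k})+Z_s\tag{2.1}$$

and, for $p=1$, the space–time autoregression

$$X_{t,x}=\alpha_0X_{t-1,x}+\sum_{k=1}^d(\alpha_kX_{t-1,x-e_k}+\gamma_kX_{t-1,x+e_k})+Z_{t,x}.$$

Suppose that the absolute values of the coefficients sum to less than one, and that at least two transversal directions carry a non-zero coefficient. Then $\phi$ and $\phi_0$ do not vanish on the torus, and the other non-zero $\phi_x$ are monomials. Hence Assumption 3 holds.

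To check Assumption 2, note that a factor supported on a line of direction $e$ divides the part of $\phi$ carried by each line parallel to $e$. If $e$ is a coordinate direction, one of these parts is a monomial, which is impossible. Otherwise, the part through the origin is $\phi_0$. The factor is then supported at one point, and we are back in the first case.

**Theorem 2.1.** *Let Assumptions 1–3 hold and let $S$ be finite. There are $c,C>0$ such that, for all non-empty $T,T'\subset\mathbb Z^p$,*

$$\beta(T,T')\le C\sum_{t\in\mathbb Z^p}\exp\{-D(t)^c\},\qquad D(t):=\max\{\operatorname{dist}(t,T),\operatorname{dist}(t,T')\}.\tag{2.2}$$

*Consequently, with other constants $c$ and $C$:*

(i) *if $p=1$, then $\beta\big((-\infty,0],[n,\infty)\big)\le C\exp(-n^c)$;*

(ii) *for every $p$, $\beta(T,T')\le C\min(\#T,\#T')\exp\{-\operatorname{dist}(T,T')^c\}$.*

Statements (i) and (ii) follow from (2.2) by summation, since $D\ge\operatorname{dist}(T,T')/2$.

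Statement (i) makes the theory of absolutely regular sequences available for $Y$. This includes Berbee's (1979) coupling and the central limit theorem for every bounded measurable function of $Y_t$ (Ibragimov 1962). It also verifies the mixing hypotheses in the empirical process theory of Arcones and Yu (1994) and in the density estimation theory of Viennet (1997).

The second result concerns the densities needed for forecasting and interpolation.

**Theorem 2.2.** *Let Assumptions 1–3 hold and let $\theta=1$. For every finite $J\subset\mathbb Z^p$, the conditional law of $(X_{t,0})_{t\in J}$ given $(X_{t,0})_{t\notin J}$ is almost surely absolutely continuous.*

Neither theorem extends to codimension one.

**Proposition 2.1.** *In (2.1), let $d=1$, $\gamma_1=\dots=\gamma_N=0$, $0<|\alpha_N|<|\alpha_1|$ and $\sum|\alpha_k|<1/2$. Let $Z_s=\pm1$ with equal probabilities. Then, for every $n$, $X_{0,0}$ is a measurable function of $(X_{t,0}:t_1\ge n)$.*

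This model satisfies Assumptions 1 and 3. For $N=2$ it is the planar autoregression of Hallin *et al.* (2001), here with two-valued noise, and all strong mixing coefficients of $(X_{t,0})_t$ equal $1/4$. Add a third lattice direction with a sufficiently small non-zero coefficient, and by Theorem 2.1 the same line becomes absolutely regular. We do not claim that Assumptions 2 and 3 are necessary, or that the rate in (2.2) is optimal.

The proof starts by separating from $Y$ the combinations that involve only finitely many innovations. Call real polynomials $h_1,\dots,h_q\in\mathcal R$ *free* if, for every $z$ on the unit torus, no non-trivial complex linear combination of the $h_i(z,\cdot)$ is a Laurent polynomial multiple of $\phi(z,\cdot)$. The next lemma is proved in the Appendix.

**Lemma 2.1.** *There are free $h_1,\dots,h_q$ such that each $w^{-x}\theta$, $x\in S$, has the form $r_0(z,w)\phi+\sum_ir_i(z)h_i$, with real Laurent polynomials $r_0,\dots,r_q$.*

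Let $g_s\in\mathbb R^q$ be the coefficients of $(h_1,\dots,h_q)/\phi$, so that $|g_s|\le Ce^{-c|s|}$. Put

$$\zeta_s:=Z_{-s},\qquad L_t:=\sum_{t',x}g_{t'-t,x}\,\zeta_{t',x}.\tag{2.3}$$

As a series in the $\zeta_s$, the variable $X_{-t,x}$ has coefficients with generating function $z^tw^{-x}\theta/\phi$. By Lemma 2.1, there is a constant $C_0$ such that $Y_{-t}$ is a function of the vectors

$$U_{t'}:=\big(L_{t'},(\zeta_{t',x})_{|x|\le C_0}\big),\qquad |t'-t|\le C_0.$$

Enlarging $T$ and $T'$ by $C_0$ changes $D$ by at most $C_0$. It therefore suffices to prove (2.2) for $U$.

## 3. The borrowing technique

The idea is that an innovation can borrow a large Gaussian variance and, on average, give back more than it borrowed. In the following lemma, proved in the Appendix, $Z$ is an innovation and $G$ is a standard normal variable independent of everything else.

**Lemma 3.1.** *There is $\kappa>0$ such that, for all large $\sigma$, some random pair $(M,W)$ satisfies $|W|\le\sigma^2$, $\mathrm EW\ge2\kappa$, $\mathrm E|M|^\delta\le C\sigma$ and*

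$$\big\|\mathscr L(Z+\sigma G)-\mathscr L\big(M+(\sigma^2+W)^{1/2}G\big)\big\|\le4\exp(-\sigma^{1/3}/4).$$

The gain $W$ may be negative. In a random series, we start with a negligible loan far out in the tail and work towards the first term. The accumulated gains finance each new loan, provided that each term is small compared with all the later terms together.

**Proposition 3.1.** *Let $0<a\le1$. There are $c,C,R_1>0$, depending only on $a$ and the innovation law, with the following property. Let $\Omega$ be a countably infinite set whose elements have integer levels $R_s\ge R_1$, finitely many at each level. Let $\zeta_s$ be independent innovations. Let $v_s$ be vectors in a Euclidean space of any finite dimension, with $\sum R_s|v_s|^\delta<\infty$ and*

$$v_sv_s^{\mathrm T}\le R_s^{-a}\sum_{s':\,R_{s'}>R_s}v_{s'}v_{s'}^{\mathrm T},\qquad s\in\Omega.\tag{3.1}$$

*Then there are independent pairs $(M_s,W_s)$, with $|W_s|\le R_s$ and $\mathrm E|M_s|^\delta\le CR_s$, and an event $\mathcal G$ determined by them, such that*

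$$\Sigma:=\sum W_sv_sv_s^{\mathrm T}\ge\kappa\sum v_sv_s^{\mathrm T}\quad\text{on }\mathcal G,$$

$$P(\mathcal G^c)+\Big\|\mathscr L\Big(\sum\zeta_sv_s\Big)-\mathrm E\Big[1_{\mathcal G}\,\mathscr N\Big(\sum M_sv_s,\Sigma\Big)\Big]\Big\|\le C\sum_{s\in\Omega}\exp(-R_s^c).\tag{3.2}$$

**Proof.** Number $\Omega$ as $1,2,\dots$ by non-decreasing level, and put $\Gamma_k:=\sum_{j\ge k}v_jv_j^{\mathrm T}$. Take $(M_k,W_k)$ from Lemma 3.1 with $\sigma_k^2:=R_k^{a/8}$, independently of each other and of the $\zeta_j$. All series in the statement converge absolutely, almost surely.

Let $B_i:=\{k:2^i\le R_k<2^{i+1}\}$ and $n_i:=\#B_i$. Define $\mathcal G$ as the event that

$$\sum_{j=k}^l(W_j-\mathrm EW_j)v_jv_j^{\mathrm T}\ge-2^{-ia/8}\,\Gamma_k\qquad\text{for all }i\text{ and all }k\le l\text{ in }B_i.\tag{3.3}$$

We use the matrix Hoeffding inequality (Tropp 2012, Theorem 1.3). If $H_j$ are independent, centred, symmetric $n\times n$ matrices with $H_j^2\le A_j^2$, the $A_j$ being non-random, then

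$$P\Big\{\lambda_{\max}\Big(\sum H_j\Big)\ge r\Big\}\le n\exp\Big\{-\frac{r^2}{8\lambda_{\max}(\sum A_j^2)}\Big\}.$$

Fix $k\le l$ in $B_i$, and put $b_j:=\Gamma_k^{-1/2}v_j$ for $k\le j\le l$, the inverse being taken on the range of $\Gamma_k$. These vectors span a space of dimension at most $n_i$. They satisfy $\sum b_jb_j^{\mathrm T}\le \mathrm{Id}$ and, by (3.1), $|b_j|^2\le2^{-ia}$. Also $|W_j-\mathrm EW_j|\le4\cdot2^{ia/8}$. Taking $H_j=(\mathrm EW_j-W_j)b_jb_j^{\mathrm T}$, we find that the inequality in (3.3) fails with probability at most $n_i\exp(-2^{ia/2}/128)$. There are at most $n_i^2$ pairs $(k,l)$, and $\min(1,r^3)\le r$. Therefore

$$P(\mathcal G^c)\le\sum_in_i\exp(-2^{ia/2}/384).\tag{3.4}$$

Now fix an integer $K$. For $1\le k\le K+1$, put

$$\Sigma_k:=2\kappa\Gamma_{K+1}+\sum_{j=k}^KW_jv_jv_j^{\mathrm T},\qquad \mathcal G_k:=\{\Sigma_j\ge\kappa\Gamma_j\text{ for }k\le j\le K+1\}.$$

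We have $\mathrm E\Sigma_k\ge2\kappa\Gamma_k$. For $R_1$ large, the sum of $2^{-ia/8}$ over the non-empty blocks is at most $\kappa$. Cutting $[k,K]$ along the blocks then shows that $\mathcal G\subset\mathcal G_1$. Consider the measures

$$\pi_k:=\mathrm E\Big[1_{\mathcal G_k}\,\mathscr N\Big(\sum_{j<k}\zeta_jv_j+\sum_{j=k}^KM_jv_j,\ \Sigma_k\Big)\Big].$$

On $\mathcal G_{k+1}$, condition (3.1) gives $\Sigma_{k+1}\ge\kappa R_k^av_kv_k^{\mathrm T}\ge\sigma_k^2v_kv_k^{\mathrm T}$. Condition on the pairs of index greater than $k$. The Gaussian vector in $\pi_{k+1}$ is then the sum of $\sigma_kGv_k$ and an independent Gaussian vector. Replace $\zeta_k+\sigma_kG$ by $M_k+(\sigma_k^2+W_k)^{1/2}G$. This produces the mean and covariance that appear in $\pi_k$, so

$$\|\pi_{k+1}-\pi_k\|\le4\exp(-\sigma_k^{1/3}/4)+P(\mathcal G_{k+1}\setminus\mathcal G_k).$$

Summing over $k$ and restricting from $\mathcal G_1$ to $\mathcal G$, we obtain

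$$\Big\|\pi_{K+1}-\mathrm E\Big[1_{\mathcal G}\,\mathscr N\Big(\sum_{j\le K}M_jv_j,\Sigma_1\Big)\Big]\Big\|\le4\sum_k\exp(-\sigma_k^{1/3}/4)+P(\mathcal G^c).$$

As $K\to\infty$, $\Gamma_{K+1}\to0$, and these two measures converge weakly to the two measures in (3.2). Total variation is lower semicontinuous under weak convergence. Together with (3.4), this proves (3.2). □

## 4. Proofs of Theorems 2.1 and 2.2

The main task is to verify (3.1) for the series (2.3). Throughout, $h_1,\dots,h_q$ is any free family.

We may assume that each coordinate $x_k$ is one-to-one on the transversal support of $\phi$. Indeed, the form $\ell_1=x_1+Kx_2+\dots+K^{d-1}x_d$ has this property for a large integer $K$. So do the forms $\ell_k=K'\ell_1+x_k$, $k\ge2$, for a large integer $K'$. The change of coordinates $(\ell_1,\dots,\ell_d)$ is unimodular and preserves our assumptions.

Let $u=(u_t)$ be a finitely supported family in $\mathbb R^q$, with generating function $(u^1(z),\dots,u^q(z))$. Define the array $y$ by

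$$\sum y_{t,x}z^tw^x=\frac{\sum_iu^i(z)h_i}{\phi},\qquad\text{so that}\qquad\sum_tu_t\cdot L_t=\sum_sy_s\zeta_s .$$

Let $D:\mathbb Z^p\to[0,\infty)$ be any 1-Lipschitz function. For integers $R\ge1$, put

$$\rho_R(t):=\max\{R,D(t)^{1/3}\},\qquad\Omega_R:=\{(t,x):|x|\ge\rho_R(t)\},\qquad Q_R^2:=\sum_{s\in\Omega_R}y_s^2 .$$

The Lipschitz constant of $\rho_R$ is at most $R^{-2}$. No constant below depends on $u$ or $D$.

Let $x^*$ be the point of the transversal support of $\phi$ with the largest first coordinate; it is a vertex. The convolution of the coefficients of $\phi$ with $y$ vanishes when $x$ lies outside a fixed finite set. Evaluate it at $x+x^*$ and divide by $\phi_{x^*}(z)$. By Assumption 3, the quotients $\phi_{x'}/\phi_{x^*}$ have exponentially decreasing Fourier coefficients. Hence there are $R_0,\eta>0$ and a finite set $E\subset\{e\in\mathbb Z^d:e_1\ge1\}$ such that

$$|y_{t,x}|\le C\sum_{t'}\sum_{e\in E}\exp(-\eta|t-t'|)\,|y_{t',x+e}|\qquad\text{if }x_1\ge R_0.\tag{4.1}$$

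The same holds with any $\pm x_k$ in the role of $x_1$.

**Lemma 4.1.** *There is $A>0$ such that, for all large $R$,*

$$|y_{t,x}|\le\exp\{A(\rho_R(t)+1-|x|)_+\}\,Q_R\qquad\text{if }|x|\ge R_0,\tag{4.2}$$

$$|u_t|\le C\exp\{A\rho_R(t)\}\,Q_R.\tag{4.3}$$

**Proof.** Write $\omega(t,x)$ for the exponential factor in (4.2), and let $m<\infty$ be the supremum of $|y|/\omega$ over $|x|\ge R_0$. Suppose that $R_0\le|x|<\rho_R(t)$. For $|x'|\ge|x|+1$ we have

$$\omega(t',x')\le e^{-A}\,\omega(t,x)\exp(A|t-t'|/R^2).$$

Apply (4.1) for a signed coordinate that attains $|x|$. If $A/R^2\le\eta/2$, this gives $|y_{t,x}|/\omega(t,x)\le Ce^{-A}m$, with $C$ independent of $A$. Choose $A$ so that $Ce^{-A}\le1/2$. Then $m$ equals the supremum over $\Omega_R$ alone, which is at most $Q_R$. This proves (4.2).

Put $g_x(z):=\sum_tg_{t,x}z^t$. For $z$ on the torus, the vectors $g_x(z)$ with $|x|\ge R_0$ span $\mathbb C^q$, because the $h_i$ are free. By compactness, one finite set of such $x$ works for all $z$. Solve the corresponding equations $\sum_ty_{t,x}z^t=u(z)^{\mathrm T}g_x(z)$ for $u(z)$ by least squares. The coefficients of the solution are real analytic on the torus. Thus $u$ is obtained from finitely many of the sequences $y_{\cdot,x}$ by exponentially decreasing filters, and (4.3) follows from (4.2). □

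Inequality (4.1) links a site to a bounded number of more distant values of $x$. To obtain the small factor in (3.1), we also need a relation that runs along the faces of the cube $\{|x|\le R\}$. This is where $d\ge2$ enters.

Let $\partial_k:=w_k\,\partial/\partial w_k$, and consider operators $\mathcal P=\sum_{|\nu|\le n}\partial^\nu c_\nu$ with $c_\nu\in\mathcal R$. Here $|\nu|$ is the length of the multi-index $\nu$. On coefficient arrays, $\partial_k$ is multiplication by $x_k$, and $c_\nu$ is a finite combination of shifts, written $c_\nu(B)$. The *symbol* of $\mathcal P$ is $\sum_{|\nu|=n}\xi^\nu c_\nu\in\mathcal R[\xi]$. Call $\mathcal P$ *admissible* if $\mathcal P(h_i/\phi)\in\mathcal R$ for all $i$. Since $\mathcal P$ commutes with multiplication by $u^i(z)$, an admissible operator satisfies

$$\sum_{|\nu|\le n}x^\nu\,(c_\nu(B)y)_{t,x}=0\qquad\text{for all }t\text{ and all }|x|\ge C.\tag{4.4}$$

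The next two lemmas are proved in the Appendix.

**Lemma 4.2.** *For each $\xi^0\in\mathbb R^d$ with $\xi^0_1=1$, there is an admissible operator whose symbol $P_\xi$ does not involve $w_1$ and satisfies $P_{\xi^0}\ne0$.*

**Lemma 4.3.** *Consider Laurent polynomials $P$ of bounded degree, in a fixed number of variables, whose largest coefficient is bounded away from zero in modulus. Uniformly in $P$, the subset $\{|P|\le\lambda\}$ of the unit torus has measure at most $C\lambda^c$.*

**Lemma 4.4.** *There is $a\in(0,1]$ such that, for all large $R$ and all $s=(t,x)\in\Omega_R$ with $|x|=R$,*

$$y_s^2\le R^{-a}Q_{R+1}^2.$$

**Proof.** By symmetry, assume $x_1=R$, and put $\xi:=x/R$. The face $\{\xi_1=1,|\xi|\le1\}$ is compact. So Lemma 4.2 provides an admissible operator, taken from a fixed finite list, for which $P_\xi$ has a coefficient of modulus at least $c$. Put

$$\chi(t',x'):=\exp\{-(|t'-t|+|x'-x|)/\sqrt R\},\qquad N_j^2:=\sum_{(t',x'):\,x_1'=j}(\chi y)^2_{t',x'}.$$

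We first show that $N_j\le CQ_{R+1}$ for $j>R$. The sites in $\Omega_{R+1}$ contribute at most $Q_{R+1}^2$ to $N_j^2$. At any other site with $x_1'=j$, we have $D(t')>(R+1)^3$, while $D(t)\le R^3$. Thus $|t'-t|\ge R^2$ there, and (4.2) gives

$$|y_{t',x'}|\le\exp(A+A|t'-t|/R^2)\,Q_{R+1}.$$

Because of the weight $\chi$, these sites contribute $o(1)Q_{R+1}^2$.

Next, (4.1) and Young's inequality give $N_j\le C\sum_{e\in E}N_{j+e_1}$ for $j\ge R_0$, once $R^{-1/2}\le\eta/2$. Applying this a bounded number of times, we get, for any fixed $C_1$,

$$N_j\le CQ_{R+1}\qquad\text{for }j\ge R-C_1.\tag{4.5}$$

Divide (4.4) by $R^n$ and evaluate it at $(t',x')$ with $x_1'=R$. The factor $R^{-n}x'^{\,\nu}$ is close to $\xi^\nu$ when $|\nu|=n$, and to zero when $|\nu|<n$. In both cases the error is at most

$$CR^{-1/2}\big(1+|x'-x|/\sqrt R\big)^n\le CR^{-1/2}/\chi(t',x').$$

Moreover, a bounded shift multiplies $\chi$ by $1+O(R^{-1/2})$. Let $f$ be the restriction of $\chi^2y$ to the hyperplane $x_1'=R$. The operator $P_\xi(B)$ acts within that hyperplane, and the last two observations, with (4.5), yield the $\ell^2$ bounds

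$$\|f\|_2\le CQ_{R+1},\qquad\|P_\xi(B)f\|_2\le CR^{-1/2}Q_{R+1}.$$

Finally, $|y_s|=|f_s|\le\int|\hat f|$. Split the torus according to whether $|P_\xi|\le\lambda$. By the Cauchy–Schwarz inequality, Parseval's identity and Lemma 4.3,

$$|y_s|\le C\big(\lambda^{c}+\lambda^{-1}R^{-1/2}\big)Q_{R+1}.$$

The choice $\lambda=R^{-1/4}$ completes the proof. □

Let $I\subset\mathbb Z^p$ be finite, and write $L_I=\sum_s\zeta_sv_s$. If $u$ is supported in $I$, then $y_s=u\cdot v_s$. Suppose that $D(t)\to\infty$ as $|t|\to\infty$, and give the site $(t,x)$ the level $|x|$. By Lemma 4.4, Proposition 3.1 applies to $\Omega_R$ for all large $R$, with constants that do not depend on $I$.

Put $\Gamma:=\sum_{s\in\Omega_R}v_sv_s^{\mathrm T}$, so that $Q_R^2=u^{\mathrm T}\Gamma u$. By (4.3), $\Gamma$ is invertible and, for any vector $b=(b_t)_{t\in I}$,

$$|\Gamma^{-1/2}b|=\sup_{u\neq0}\frac{u\cdot b}{Q_R}\le C\sum_{t\in I}\exp\{A\rho_R(t)\}\,|b_t|.\tag{4.6}$$

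We shall also use the inequality

$$\|\mathscr N(\mu,\Sigma)-\mathscr N(\mu',\Sigma')\|\le|\Sigma^{-1/2}(\mu-\mu')|+\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{\rm HS},\tag{4.7}$$

valid when the Hilbert–Schmidt norm on the right is at most $1/2$. It follows from Pinsker's inequality, the formula for Gaussian relative entropy, and the bound $r-\log(1+r)\le r^2$ for $|r|\le1/2$.

**Proof of Theorem 2.1.** Take $D$ as in (2.2). Put $\varepsilon:=\sum_t\exp\{-D(t)^{c_0}\}$, where $c_0>0$ is smaller than the exponents that arise below. We may suppose that $\varepsilon$ is less than any prescribed constant, since otherwise (2.2) is trivial. Then $D(t)\to\infty$, the sets $T$ and $T'$ are disjoint, and $R:=\lceil\min_tD(t)^{1/3}\rceil$ is large.

Let $I$ be a finite subset of $T\cup T'$. Apply Proposition 3.1 on $\Omega_R$, with pairs independent of the innovations. For $s\notin\Omega_R$, set $(M_s,W_s):=(\zeta_s,0)$. Put

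$$\mu:=\sum_sM_sv_s,\qquad\Sigma:=\sum_sW_sv_sv_s^{\mathrm T},\qquad\zeta^I:=(\zeta_{t,x})_{t\in I,\,|x|\le C_0}.$$

The vector $\zeta^I$ involves no site of $\Omega_R$. Also, the sum of $\exp(-|x|^c)$ over $\Omega_R$ is at most $C\varepsilon$. Writing $[\zeta^I]$ for the point mass at $\zeta^I$, we obtain

$$P(\mathcal G^c)+\big\|\mathscr L(U_I)-\mathrm E\big[1_{\mathcal G}\,\mathscr N(\mu,\Sigma)\otimes[\zeta^I]\big]\big\|\le C\varepsilon,\tag{4.8}$$

and $\Sigma\ge\kappa\Gamma$ on $\mathcal G$.

Assign the site $s=(t,x)$ to $T$ if $\operatorname{dist}(t,T)\le\operatorname{dist}(t,T')$, and to $T'$ otherwise. Write $v_s=v_s'+v_s''$, where $v_s'$ keeps the coordinates in the assigned set and $v_s''$ those in the other set. Any index $t'$ in the other set satisfies $|t'-t|\ge D(t)$. Hence $D(t')\le2|t'-t|$ and $\rho_R(t')\le C|t'-t|^{1/3}$. By (4.6) and the exponential decay of $g$,

$$|\Gamma^{-1/2}v_s''|\le C\exp\{-cD(t)-c|x|\}.\tag{4.9}$$

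Define $\mu'$ and $\Sigma'$ like $\mu$ and $\Sigma$, with $v_s'$ in place of $v_s$. For $s\in\Omega_R$ we have $|\Gamma^{-1/2}v_s|\le1$ and $|W_s|\le|x|$. For all $s$ we have $\mathrm E|M_s|^\delta\le C(1+|x|)$. Summing over $s$ with the help of (4.9) gives

$$\|\Gamma^{-1/2}(\Sigma'-\Sigma)\Gamma^{-1/2}\|_{\rm HS}\le C\varepsilon,\qquad\mathrm E|\Gamma^{-1/2}(\mu-\mu')|^\delta\le C\varepsilon.$$

In particular, $\Sigma'$ is positive definite on $\mathcal G$. Let $\Sigma'_+$ be its positive part, which is defined also off $\mathcal G$. By (4.7), (4.8) and the inequality $\min(1,r)\le r^\delta$,

$$\|\mathscr L(U_I)-\pi\|\le C\varepsilon,\qquad\text{where }\pi:=\mathrm E\big[\mathscr N(\mu',\Sigma'_+)\otimes[\zeta^I]\big].$$

The matrix $\Sigma'_+$ is block diagonal, with blocks indexed by $I\cap T$ and $I\cap T'$. The $T$-components of $(\mu',\Sigma'_+,\zeta^I)$ depend only on the sites assigned to $T$, and the $T'$-components only on the remaining sites. So $\pi$ is a product of two probability measures.

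A law within $C\varepsilon$ of a product is within $3C\varepsilon$ of the product of its own marginals. This bound does not depend on $I$. Letting $I$ increase to $T\cup T'$ proves (2.2) for $U$, and hence for $Y$. □

**Proof of Theorem 2.2.** For $z$ on the torus, $\phi(z,\cdot)$ has at least two non-zero coefficients. The single polynomial $h_1=1$ is therefore free, and for it $L_t=X_{-t,0}$. After reflecting $J$, it is enough to treat $L$.

Take $D(t):=\operatorname{dist}(t,J)$, and let $b$ be a vector supported in $J$. By (3.2), (4.6) and (4.7), for all large $R$ and all finite $I\supset J$,

$$\|\mathscr L(L_I+b)-\mathscr L(L_I)\|\le C\sum_{(t,x)\in\Omega_R}\exp(-|x|^c)+Ce^{AR}\sum_{t\in J}|b_t|.$$

The bound passes to $I=\mathbb Z^p$, and its first term tends to zero as $R\to\infty$. Thus $\|\mathscr L(L+b)-\mathscr L(L)\|\to0$ as $b\to0$.

Average $\mathscr L(L+b)$ over $b$ in a small ball of $\mathbb R^J$. The result is absolutely continuous with respect to the product of Lebesgue measure on $\mathbb R^J$ and $\mathscr L((L_t)_{t\notin J})$. The law $\mathscr L(L)$ is a limit of such averages in total variation, so it has the same property. This is the assertion. □

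## Appendix

***Proof of Proposition* 2.1.** Since $\sum|\alpha_k|<1/2$, we have $|X_s|<2$ and $|X_s-Z_s|<1$. Hence $Z_s$ is the sign of $X_s$. Let $H_{j,k}$ be the array of the $X_{t,-k}$ with $t_1=j$, indexed by $(t_2,\dots,t_p)$. By (2.1),

$$\alpha_1H_{j-1,k}+\alpha_NH_{j,k+1}\quad\text{is a function of }H_{j,k}.$$

Let $\mathcal F$ be generated by the $H_{j,0}$ with $j\ge0$. Induction on $k$ shows that $H_{j,k}$ is $\mathcal F$-measurable for $j\ge k\ge0$. So is every term of the telescoping series

$$\alpha_1H_{-1,0}=\sum_{k\ge0}(-\alpha_N/\alpha_1)^k\,(\alpha_1H_{k-1,k}+\alpha_NH_{k,k+1}).$$

Thus $H_{-1,0}$ is $\mathcal F$-measurable. Stationarity and iteration finish the proof. □

***Proof of Lemma* 2.1.** Let $\mathcal A$ be the ring of real Laurent polynomials in $z$. Choose a box $F\subset\mathbb Z^d$ containing the transversal supports of $\phi$ and of the $w^{-x}\theta$, $x\in S$. Identify $\mathcal A^F$ with the real polynomials whose transversal support lies in $F$, and put $F':=\{x:w^x\phi\in\mathcal A^F\}$.

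Extreme degrees in each $w_k$ add under multiplication. So the multiples of $\phi$ in $\mathcal A^F$ form the module $\mathcal M$ with basis $w^x\phi$, $x\in F'$. We claim that this basis can be completed, by some $h_1,\dots,h_q$, to a basis of $\mathcal A^F$.

If $p=1$, then $\mathcal A$ is a principal ideal domain. By Assumption 2, $\phi$ is coprime to every non-zero element of $\mathcal A$. So $\mathcal A^F/\mathcal M$ is torsion-free, hence has a basis, which we lift. If $p\ge2$, let $x^*$ be a vertex with a monomial coefficient, and order $\mathbb Z^d$ by a generic linear form that is maximal on the transversal support at $x^*$. By triangularity, the monomials $w^x$ with $x\in F\setminus(F'+x^*)$ complete the basis.

The determinant of the completed basis is a unit of $\mathcal A$. At every $z$ on the torus, the basis therefore specializes to a basis of $\mathbb C^F$. By Assumption 3, $\phi(z,\cdot)$ has the same extreme degrees as $\phi$. Its multiples in $\mathbb C^F$ are thus spanned by the $w^x\phi(z,\cdot)$, $x\in F'$. It follows that the $h_i$ are free. □

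***Proof of Lemma* 3.1.** Choose $K$ so that the law of $Z$ given $|Z|\le K$ is non-degenerate. Let $Z'$ have this law, with mean $m$ and variance $v>0$, and put $p_0:=P(|Z|\le K)$. Let

$$\lambda:=\mathscr L(Z'+\sigma G),\qquad\gamma:=\mathscr N(m,\sigma^2+v),\qquad J:=[m-\sigma^{7/6},m+\sigma^{7/6}].$$

At the point $m+r$, the density of $\lambda$ with respect to $\mathscr N(m,\sigma^2)$ is

$$\mathrm E\exp\{r(Z'-m)/\sigma^2-(Z'-m)^2/(2\sigma^2)\}.$$

Since $Z'$ is bounded, Taylor's formula shows that, uniformly on $J$, this equals

$$1+\frac{vr^2}{2\sigma^4}-\frac v{2\sigma^2}+O(\sigma^{-5/2}).$$

The density of $\gamma$ with respect to the same measure has the same expansion. Hence, for a suitable $C$,

$$\lambda=(1-C\sigma^{-5/2})\,\gamma|_J+\lambda',\qquad0\le\lambda'\le\lambda.$$

Put $\tau:=\gamma(J^c)\le2\exp(-\sigma^{1/3}/4)$. The mass $\epsilon$ of $\lambda'$ is $O(\sigma^{-5/2})$, and $\|\lambda-(1-\epsilon)\gamma-\lambda'\|\le2\tau$. Define $(M,W)$ as follows.

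- With probability $1-p_0$, draw $M$ from the law of $Z$ given $|Z|>K$, and set $W=0$.
- With probability $p_0(1-\epsilon)$, set $(M,W)=(m,v)$.
- With probability $p_0\epsilon$, draw $M$ from $\lambda'/\epsilon$, and set $W=-\sigma^2$.

The total variation bound follows, and the moment bound holds because $\lambda'\le\lambda$. Finally, $\mathrm EW=p_0v-O(\sigma^{-1/2})$, so we may take $\kappa=p_0v/4$. □

***Proof of Lemma* 4.2.** The admissible operators form a left ideal, and symbols multiply under composition. Their symbols are therefore the homogeneous elements of an ideal $\mathcal I$ of $\mathcal R[\xi]$, graded by degree in $\xi$. Clearly $\phi\in\mathcal I$.

Let $f$ be an irreducible factor of $\phi$. For $k\ge2$, the derivation

$$\mathcal T_k:=(\partial_kf)\partial_1-(\partial_1f)\partial_k$$

annihilates $f$. Its symbol at $\xi^0$ is $(\partial_k-\xi_k^0\partial_1)f$, in which only monomials of $f$ occur. If $f$ divides this symbol, a comparison of extreme degrees shows that the quotient is constant. Then $x_k-\xi^0_kx_1$ is constant on the transversal support of $f$. By Assumption 2, this cannot happen for all $k\ge2$. Fix $\mathcal T=\mathcal T_k$ whose symbol at $\xi^0$ is not divisible by $f$.

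Let $\phi'$ be the product of the irreducible factors of $\phi$ not associated with $f$, and let $\mathcal R':=\mathcal R[1/\phi']$. Consider $q$ functions $f^{-n}b_i$, with $b_i\in\mathcal R'$ and $n\ge1$. Over the integral domain $\mathcal R'/(f)$, the $q$ equations

$$\sum_{j=0}^qa_j\,\mathcal T^jb_i=0,\qquad i=1,\dots,q,$$

have a non-zero solution in the $q+1$ unknowns $a_j$. Clear denominators, lift the $a_j$ to $\mathcal R$, and drop those divisible by $f$. The operator $\sum a_j\mathcal T^j$ maps each $f^{-n}b_i$ into $f^{-n+1}\mathcal R'$, and its symbol at $\xi^0$ is not divisible by $f$.

Starting from the $h_i/\phi$, repeat this step until the pole along $f$ has disappeared. Then multiply by a high positive power of $\phi'$. The result is an admissible operator whose symbol at $\xi^0$ is divisible by $\phi'$ but not by $f$.

Do this for each irreducible factor. Multiply the symbols by powers of $\xi_1$ to equalize their degrees, and add them. We obtain a homogeneous $V_\xi\in\mathcal I$ with $V_{\xi^0}$ coprime to $\phi$.

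After multiplication by powers of $w_1$, both $\phi$ and $V_\xi$ are polynomials in $w_1$, and $\phi$ has positive degree and a non-zero constant term. Let $P_\xi$ be their resultant with respect to $w_1$. It belongs to $\mathcal I$, is homogeneous in $\xi$, and does not involve $w_1$. Up to a power of the leading coefficient of $\phi$, $P_{\xi^0}$ is the product of the values of $V_{\xi^0}$ at the roots of $\phi$ in an algebraic closure of $\mathbb C(z,w_2,\dots,w_d)$. By coprimality and Gauss's lemma, it is non-zero. □

***Proof of Lemma* 4.3.** Let $P$ be a polynomial in one variable, of degree at most $n$, with roots $r_j$ and with a coefficient of modulus at least $b$. For $|z|=1$,

$$|z-r_j|\ge\tfrac12\max(1,|r_j|)\min(1,|z-r_j|).$$

It follows that $|P(z)|\ge4^{-n}b\prod_j\min(1,|z-r_j|)$. Thus $\{|P|\le\lambda\}$ has measure at most $C(\lambda/b)^{1/n}$.

In several variables, regard $P$ as a polynomial in the last one. By induction, one of its coefficients has modulus at least $\lambda^{1/2}$ outside a set of measure $C\lambda^c$. Off that set, apply the one-variable bound with $b=\lambda^{1/2}$. □
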